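# Continuous-Time Policy Evaluation with Lévy Dynamics under an Unknown Censoring Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a policy can be evaluated from censored transitions when the censoring rule is unknown. The state follows a one-dimensional stochastic differential equation with Brownian and $2\alpha$-stable noise and smooth periodic coefficients. A transition is kept with a probability that depends on its increment in an arbitrary way, so no part of the data is assumed unbiased. We prove that the retained transitions determine $\alpha$ and all three coefficients, and hence the value function, if and only if at least one coefficient is nonconstant. This holds for every $\alpha\in(0,1)$ and every sampling interval, provided the retained increments cover a half-line and the observed states cover a period. For analytic coefficients, any sets of positive measure suffice. The proof isolates an exponentially small component of the transition density and shows that its ratio to the density is determined by the censored data. We also give a consistent estimator of the value function that uses no model of the censoring.

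## 1. Introduction

Model-based reinforcement learning evaluates a policy by estimating the dynamics and then solving an equation for the value function. If the dynamics have heavy tails, the first step depends on rare transitions, which are also the ones most often lost in recording or filtering.

Ye, Tian and Zhu [19] studied continuous-time policy evaluation from such data for the dynamics
$$dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t+\sigma(X_{t-})\,dL^\alpha_t, \tag{1.1}$$
where $W$ is a Wiener process and $L^\alpha$ is an independent symmetric $2\alpha$-stable process. For a reward $r$ and a discount rate $\beta>0$, the value function
$$V(x)=\mathbb E\Big[\int_0^\infty e^{-\beta t}r(X_t)\,dt\,\Big|\,X_0=x\Big]$$
solves
$$\beta V=r+\mathcal LV,\qquad \mathcal L=b\,\partial+D_{\rm o}\,\partial^2-D_{\rm f}\,(-\Delta)^\alpha, \tag{1.2}$$
with $D_{\rm o}=\Sigma^2/2$ and $D_{\rm f}=|\sigma|^{2\alpha}$. Their tail correction gives extra weight to the transitions beyond a cutting threshold. It restores the total mass of the tail, but it does not correct distortions within the tail or below the threshold.

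We ask what can be recovered when the retention probability is a completely unknown function of the increment. For constant coefficients nothing can, since any positive density can be reweighted into any other. For variable coefficients the same rule acts on the increments from different states, and these can be compared. Such comparisons are not enough in general: they fail for the Gaussian Euler kernel (Example 4.4). We show that they are always enough for the exact transition density of (1.1).

There are three contributions.

1. *An exact identifiability criterion.* Two distinct models can produce the same censored data if and only if both have constant coefficients (Theorem 3.1 and Corollary 3.2). We do not assume reversibility, a small sampling interval or a known $\alpha$.
2. *A tail separation technique.* We split the transition density into a heavy-tailed part and a complex-valued part with Gaussian decay. Censoring cannot alter the ratio of the two parts, and this ratio gives access to the coefficients.
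3. *Policy evaluation without a censoring model.* A pairwise likelihood gives a consistent estimator of $V$, with a polynomial rate for the Fourier parametrization of [19] (Theorem 3.3).

**Related work.** High-frequency inference with Brownian and stable noise is developed in [1, 4]. Methods such as [7, 8] discard large increments at a threshold chosen by the statistician. At a fixed sampling interval, scalar or reversible diffusions are recovered from their uncensored transition operator in [9, 11, 15]. These results do not allow an unknown selection rule.

In statistics, our observation scheme is called outcome-dependent sampling. It is classical that it preserves odds ratios [16], and our estimator is the pairwise pseudolikelihood of Liang and Qin [14]. Whether odds ratios determine the model has to be decided case by case; see [10] for exponential families and [20] for functional causal models. To our knowledge, this has not been done for a discretely sampled jump diffusion.

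Our analysis uses the Bloch decomposition, which is applied to Lévy-type operators in [17]. The factorization in Lemma C.2 is modeled on processes with one-sided jumps [5, Chapter VII]. The idea that identities between asymptotic series pass to exponentially small terms comes from summability theory [3], and the domain in Appendix A is modeled on those of Ilyashenko [12]. We prove the versions that we need.

Section 2 describes the model and the data. Section 3 states the results and explains the technique. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Setting

A *model* is a tuple $\vartheta=(\alpha,b,D_{\rm o},D_{\rm f})$ with $\alpha\in(0,1)$ and real, smooth, $2\pi$-periodic coefficients on $\mathbb R$ satisfying $D_{\rm o},D_{\rm f}>0$. It is *constant* if all three coefficients are constant, and *analytic* if all three are real analytic. The reward is smooth and periodic. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

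Fix any $\Delta t>0$. Let $p_\vartheta(x,y)$ be the density on $\mathbb R$ of $X_{\Delta t}$ given $X_0=x$. A semicolon indicates the increment variable: $p_\vartheta(x;z)=p_\vartheta(x,x+z)$. This function is periodic in $x$.

**Lemma 2.1.** *The density $p_\vartheta$ is continuous and strictly positive on $\mathbb R^2$. If $\vartheta$ is analytic, then $p_\vartheta$ is real analytic.*

The proof is in Appendix B.

As in [19], the data form a pool of transition pairs. A current state $x$ is drawn from an unknown density, and an increment $z$ is drawn from $p_\vartheta(x;\cdot)$. The pair is kept with probability $w(z)$, where $w:\mathbb R\to[0,1]$ is measurable and unknown. Discarded pairs leave no record. A retained pair therefore has density
$$f(x,z)=\mu(x)\,w(z)\,p_\vartheta(x;z), \tag{2.1}$$
where the unknown function $\mu\ge0$ includes the normalization. It also absorbs any additional retention factor that depends only on $x$.

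Let $\mathcal X=\{\mu>0\}$ and $\mathcal Z=\{w>0\}$. We consider two situations.

1. **(C1) Thinned data.** The set $\mathcal X$ contains an interval of length $2\pi$, and $\mathcal Z$ contains a half-line.
2. **(C2) Arbitrarily censored data.** The models considered are analytic, and $\mathcal X,\mathcal Z$ have positive measure.

The condition on the sets in (C2) holds whenever (2.1) is a probability density. The condition on the models holds for the trigonometric polynomials fitted in [19].

## 3. Methods and Main Results

### 3.1. Coefficient Recovery

**Theorem 3.1 (Rigidity under censoring).** *Let $\vartheta,\tilde\vartheta$ be models and let $\mathcal X,\mathcal Z\subset\mathbb R$ be measurable sets such that (C1) or (C2) holds. The following are equivalent.*

1. *Almost everywhere on $\mathcal X\times\mathcal Z$, the ratio $p_{\tilde\vartheta}(x;z)/p_\vartheta(x;z)$ is a function of $x$ times a function of $z$.*
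2. *Either $\vartheta=\tilde\vartheta$, or both models are constant.*

The proof is in Appendix D.

**Corollary 3.2.** *Under (C1) or (C2), the density (2.1) determines $\vartheta$ if and only if $\vartheta$ is nonconstant. In that case it also determines $V$ for every reward and discount rate, and it determines $w$ almost everywhere up to a constant factor.*

*Proof.* If two triples $(\vartheta,\mu,w)$ give the same $f$, then statement 1 of Theorem 3.1 holds. A nonconstant $\vartheta$ is therefore determined, and so is $f/p_\vartheta=\mu w$.

If $\vartheta$ is constant, choose another constant model $\tilde\vartheta$ with the same $\alpha$. The ratio $p_\vartheta/p_{\tilde\vartheta}$ depends only on $z$. It is bounded by Lemma 2.1 and by Lemma B.2(c) applied to both tails. For small $c>0$, the rule $\tilde w=c\,w\,p_\vartheta/p_{\tilde\vartheta}$ takes values in $[0,1]$ and produces the same $f$. ∎

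### 3.2. The Tail Separation Technique

We describe the idea of the proof. Let $\partial^{2\alpha}$ be the one-sided fractional derivative, with symbol $(i\xi)^{2\alpha}$. Analytic continuation of the symbol $|\xi|^{2\alpha}$ from negative frequencies leads to the operator
$$\mathcal L^+=b\,\partial+D_{\rm o}\,\partial^2-e^{i\pi\alpha}D_{\rm f}\,\partial^{2\alpha}.$$
Its heat kernel $p^+$ is complex-valued and has Gaussian decay as $z\to+\infty$. Write
$$p=T+p^+ .$$

Along each progression $z+2\pi N$, the heavy-tailed part $T$ belongs to an algebra in which only zero has Gaussian decay. The factorization in Theorem 3.1 is a polynomial identity between $p$ and $\tilde p$. It holds for $T$ and $\tilde T$ up to a Gaussian error, and so it holds for them exactly. A second use of the same principle shows that, for a nonconstant model,
$$\tilde p^+/\tilde p=p^+/p$$
on an unbounded family of intervals of increments.

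The leading term of $T$ involves the coefficients through the whole semigroup. The asymptotics of $p^+$, in contrast, involve explicit integrals of the coefficients from $x$ to $x+z$. From them we read off $D_{\rm o}$, then $\alpha$ and $D_{\rm f}$, and finally $b$.

### 3.3. Policy Evaluation

Given two retained transitions $\xi=(x,z,x',z')$, define
$$R_\vartheta(\xi)=\frac{p_\vartheta(x;z)\,p_\vartheta(x';z')}{p_\vartheta(x;z)\,p_\vartheta(x';z')+p_\vartheta(x;z')\,p_\vartheta(x';z)}.$$
This is the conditional probability of the observed matching of the two increments to the two states. It involves neither $\mu$ nor $w$.

Group $2n$ independent draws from (2.1) into couples $\xi_1,\dots,\xi_n$. Let $\mathcal K$ be a set of models that is compact in $(0,1)\times C^\infty(\mathbb T)^3$. Following [14], take a measurable maximizer
$$\hat\vartheta_n\in\operatorname*{arg\,max}_{\vartheta'\in\mathcal K}\ \frac1n\sum_{i=1}^n\log R_{\vartheta'}(\xi_i), \tag{3.1}$$
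and let $\widehat V_n$ solve (1.2) for $\hat\vartheta_n$.

**Theorem 3.3 (Policy evaluation under unknown censoring).** *Suppose that the true model $\vartheta\in\mathcal K$ is nonconstant. Assume (C1), or assume that all members of $\mathcal K$ are analytic. Then $\hat\vartheta_n\to\vartheta$ and $\|\widehat V_n-V\|_\infty\to0$ in probability.*

*If the coefficients in $\mathcal K$ are trigonometric polynomials of bounded degree and $\mathcal Z$ is bounded, then*
$$\|\widehat V_n-V\|_\infty=O_{\mathbb P}(n^{-\gamma})$$
*for some $\gamma>0$, which may depend on $f$ and $\mathcal K$.*

The proof is in Appendix E. One can always make $\mathcal Z$ bounded by deleting large increments, since this only changes $w$.

## 4. Examples

**Example 4.1 (Filtered data).** The filter in [19] keeps the central increments, keeps half of those between two thresholds, and removes the rest. For nonconstant Fourier models, (3.1) is consistent without knowledge of the thresholds or of the fraction kept. It remains consistent if the central increments are also distorted, or if only the tail pool is available.

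**Example 4.2 (Constant coefficients).** Any two constant models, even with different exponents, give the same data under the respective rules $w=\min(1,\tilde p/p)$ and $\tilde w=\min(1,p/\tilde p)$. For $r(x)=\cos x$,
$$V(x)=\operatorname{Re}\frac{e^{ix}}{\beta+D_{\rm o}+D_{\rm f}-ib},$$
so the value function is not identified. A successful correction for constant coefficients must use information about the censoring rule. The same two rules confound any two models if retention may depend arbitrarily on $(x,z)$, so some structure such as (2.1) is necessary.

**Example 4.3 (Extreme transitions only).** Suppose that two models have the same conditional law of $z$ given $x$ and $z>z_0$, for all $x$ and one arbitrarily large $z_0$. Then they coincide. Theorem 3.1 leaves only the case of two constant models. Their densities are then analytic and proportional on a half-line, hence equal, and the characteristic function determines the parameters. Thus the extreme upward moves alone determine even the drift and the Brownian coefficient.

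**Example 4.4 (The Gaussian Euler kernel).** If $z$ given $x$ has law $\mathcal N(b(x)\Delta t,\,2D_{\rm o}(x)\Delta t)$, its log-density is
$$-\frac{z^2}{4D_{\rm o}(x)\Delta t}+\frac{b(x)z}{2D_{\rm o}(x)}+\text{a function of }x.$$
Adding constants to $1/D_{\rm o}$ and $b/D_{\rm o}$ multiplies the density by a function of $x$ times a function of $z$. The analogue of Theorem 3.1 therefore fails for this kernel, however the coefficients vary.

## 5. Conclusion

For one-dimensional periodic Lévy dynamics, state dependence is exactly the condition under which the dynamics can be separated from an unknown censoring of the increments. When it holds, a policy can be evaluated consistently without any unbiased data.

Several questions remain. The exponent in Theorem 3.3 is not explicit, and we have not proved a rate of $n^{-1/2}$. The estimator uses the exact transition density, and we have not tested it numerically. The proof also relies on smooth periodic coefficients and on the ordering of the real line, so rough coefficients and higher dimensions need further work.

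## Appendix A. A Quasi-Analytic Algebra

In the appendices, $c$ and $C$ are positive constants that may change from line to line, and complex powers are principal. A function is *holomorphic* on a closed region if it is continuous there and holomorphic inside.

Fix $\theta\in(0,1)$ and $\zeta_0\ge1$. Set
$$\psi(\zeta)=\zeta+\zeta^\theta,\qquad \mathbb H=\{\operatorname{Re}\zeta\ge\zeta_0\},\qquad\Omega=\psi(\mathbb H),\qquad\Omega_-=\Omega\cap\{\operatorname{Im}N\le0\}.$$
The map $\psi$ is injective because $\operatorname{Re}\psi'>0$, and it preserves the sign of the imaginary part. On $\Omega$ we have $\operatorname{Re}N\ge c_\theta|N|^\theta$. By Rouché's theorem, $\Omega$ contains the disc $|N-t|\le t/2$ for all large real $t$.

**Definition A.1.** The class $\mathcal Q$ consists of the bounded holomorphic functions $u$ on $\Omega_-$ with the following property. There is a constant $C$ such that, for every $s\ge1$, some holomorphic function $u_s$ on $\Omega$ satisfies
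$$\sup_\Omega|u_s|\le e^{Cs^2},\qquad |u(N)-u_s(N)|\le e^{Cs^2-sN}\quad\text{for }N\in\Omega\cap\mathbb R.$$

Taking sums and products of approximants shows that $\mathcal Q$ is an algebra. It contains every bounded holomorphic function on $\Omega$. We say that a sequence belongs to $\mathcal Q$ if it is the restriction of a member of $\mathcal Q$ to $\Omega\cap\mathbb Z$.

**Lemma A.2.** *If $u\in\mathcal Q$ and $u(n)=O(e^{-cn^2})$ as $n\to\infty$ through the integers, then $u\equiv0$.*

*Proof.* *Step 1.* Let $h$ be bounded and holomorphic on $\Omega$, with $h(n)=O(e^{-\varepsilon n})$ for some $\varepsilon>0$. We claim that $h(\psi(\zeta))e^{\varepsilon'\zeta}$ is bounded on $\mathbb H$ for some $\varepsilon'>0$.

Fix $\delta\in(0,1/6)$. For large real $t$, take $J=\lfloor\delta t\rfloor$ consecutive integers $n_i$ whose convex hull contains $t$. Let $P$ be the polynomial of degree less than $J$ that interpolates $h$ at these points. The Lagrange basis polynomials are bounded at $t$ by the binomial coefficients $\binom{J-1}{i}$, so $|P(t)|\le C2^Je^{-\varepsilon t/2}$. Hermite's formula gives
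$$h(t)-P(t)=\frac1{2\pi i}\oint_{|N-t|=t/2}\frac{h(N)}{N-t}\prod_i\frac{t-n_i}{N-n_i}\,dN=O(2^{-J}).$$
For small $\delta$ we obtain $h(t)=O(e^{-\varepsilon't})$ with $\varepsilon'>0$. Thus $h(\psi(\zeta))e^{\varepsilon'\zeta}$ is bounded on $[\zeta_0,\infty)$ and on $\partial\mathbb H$, and it has exponential type. The Phragmén–Lindelöf principle in the two quadrants proves the claim.

*Step 2.* Suppose now that $h(n)=O(e^{-sn})$. Consider the $\sigma\in[0,s]$ for which $h(\psi(\zeta))e^{\sigma(\zeta-\zeta_0)}$ is bounded on $\mathbb H$. By the maximum principle each such function is bounded by $\sup|h|$, so there is a largest such $\sigma$. If $\sigma<s$, Step 1 applied to $h(N)e^{\sigma\psi^{-1}(N)}$ contradicts maximality. Hence
$$|h(\psi(\zeta))|\le e^{-s(\zeta-\zeta_0)}\sup_\Omega|h|\qquad\text{for real }\zeta\ge\zeta_0.$$

*Step 3.* Step 2 applies to $h=u_s$ and yields $|u(\psi(\zeta))|\le2e^{Cs^2-s(\zeta-\zeta_0)}$ for real $\zeta\ge\zeta_0$. For large $\zeta$, choose $s=(\zeta-\zeta_0)/2C$. The function $t\mapsto u(\psi(\zeta_0+\sqrt t))$ is then bounded and holomorphic in the lower half-plane, and it is $O(e^{-ct})$ as $t\to+\infty$. A nonzero bounded holomorphic function $v$ on a half-plane satisfies $\int_{\mathbb R}(1+t^2)^{-1}\log|v(t)|\,dt>-\infty$ [13, Chapter III]. Therefore $u\equiv0$. ∎

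## Appendix B. Decomposition of the Transition Density

Multiplying the coefficients by $\Delta t$, we may assume that $\Delta t=1$. Write
$$a=D_{\rm o},\qquad g=D_{\rm f},\qquad\nu=2\alpha,\qquad\omega=e^{i\pi\alpha}.$$
For $\operatorname{Re}\tau\ge0$ and $j\in\mathbb Z\cup\{+\infty\}$, define operators on $\mathbb T$ by
$$\mathcal L_j(\tau)=a(\partial+\tau)^2+b(\partial+\tau)-g\Lambda_j(\tau),\qquad
\Lambda_j(\tau)e^{inx}=\begin{cases}\bar\omega\,(\tau+in)^\nu e^{inx},&n\ge j,\\ \omega\,(\tau+in)^\nu e^{inx},&n<j.\end{cases}$$
Let $F_j(\tau;x,y)$ be $e^{\tau(x-y)}$ times the periodic kernel of $e^{\mathcal L_j(\tau)}$. Conjugation by $e^{ix}$ and periodicity give
$$F_j(\tau+i;x,y)=F_{j+1}(\tau;x,y),\qquad F_j(\tau;x,y+2\pi)=e^{-2\pi\tau}F_j(\tau;x,y). \tag{B.1}$$

**Lemma B.1.** *The functions $F_j$ are continuous in $(\tau,x,y)$ and holomorphic in $\tau$. For $\tau=s+ik$ with $s\ge0$ and $0\le k\le1$,*
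$$|F_j|+(1+j^2)\,|F_j-F_{j+1}|\le Ce^{Cs^2-s(y-x)}\qquad(j\in\mathbb Z),$$
*and $F_j\to F_\infty$ as $j\to+\infty$.*

*Proof.* The symbol of $\Lambda_j(\tau)$ is bounded by $C(|n|^\nu+1+s^2)$, and $\nu<2$. Gårding's inequality and interpolation therefore give, for every integer $l$ and uniformly in $j$,
$$\operatorname{Re}\langle\mathcal L_j(\tau)u,u\rangle_{H^l}\le-c\|u\|_{H^{l+1}}^2+C_l(1+s^2)\|u\|_{H^l}^2. \tag{B.2}$$
Hence $e^{t\mathcal L_j(\tau)}$ has norm at most $Ce^{Cs^2}$ on $H^l$ for $0\le t\le1$. Integrating (B.2) in time and iterating gives a bound of the same form from $H^l$ to any $H^{l'}$ for $1/2\le t\le1$.

An operator from $H^{-1}$ to $H^1$ has a continuous kernel bounded by a constant times its norm. This proves the bound on $F_j$. For two operators $A,A'$ of the above type, split Duhamel's formula
$$e^{A'}-e^A=\int_0^1e^{(1-t)A'}(A'-A)e^{tA}\,dt$$
at $t=1/2$. This gives
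$$\|e^{A'}-e^A\|_{H^{-1}\to H^1}\le Ce^{Cs^2}\max_{l\in\{-5,1\}}\|A'-A\|_{H^{l+4}\to H^l}. \tag{B.3}$$
The difference $\mathcal L_j-\mathcal L_{j+1}$ acts only on the mode $n=j$. For $j\geq 0$, the difference $\mathcal L_j-\mathcal L_\infty$ acts only on the modes $n\ge j$. In both cases the last norm in (B.3) is at most $C(1+s^2)/(1+j^2)$.

Finally, (B.3) and Duhamel's formula show that the kernel depends continuously, or holomorphically, on any parameter on which the operator so depends in these norms. This applies to $\tau$. ∎

For $0\le k\le1$, the symbols of $\Lambda_0(ik)$ and $\Lambda_\infty(ik)$ are $|n+k|^\nu$ and $\omega\,(i(n+k))^\nu$. By the Bloch decomposition, the kernels of $e^{\mathcal L}$ and $e^{\mathcal L^+}$ on $L^2(\mathbb R)$ are
$$p(x,y)=\int_0^1F_0(ik;x,y)\,dk,\qquad p^+(x,y)=\int_0^1F_\infty(ik;x,y)\,dk. \tag{B.4}$$
Itô's formula for $(e^{(1-t)\mathcal L}\phi)(X_t)$, with $\phi\in C_c^\infty$, identifies $p$ with the transition density. Put $T=p-p^+$.

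**Lemma B.2.** *Let $y\ge x$.*

*(a) We have $|p^+(x,y)|\le Ce^{-c(y-x)^2}$.*

*(b) The sequence $N\mapsto T(x,y+2\pi N)$ belongs to $\mathcal Q$, for any choice of $\theta$ and $\zeta_0$.*

*(c) As $N\to\infty$ through the integers, $N^{1+\nu}p(x,y+2\pi N)\to K(x,y)$, uniformly for bounded $y-x$. The function $K$ is continuous, positive and periodic in each variable. If $g$ is constant, then $K$ does not depend on $x$.*

*Proof.* (a) Since $F_\infty$ has period $i$, we may move the segment of integration in (B.4) to $\operatorname{Re}\tau=s$. Apply Lemma B.1 and optimize over $s$.

(b) Let $\rho(\tau)=(F_0-F_1)(\tau;x,y)$. By (B.1), $\rho(\tau+ij)=(F_j-F_{j+1})(\tau;x,y)$. Hence $|\rho(s+ik)|\le Ce^{Cs^2}(1+k^2)^{-1}$ for $s,k\ge0$. The function
$$u(N)=\int_0^\infty e^{-2\pi iNk}\rho(ik)\,dk$$
is bounded and holomorphic on $\operatorname{Im}N\le0$. For integer $N$, the integrals over the intervals $[j,j+1]$ telescope to $u(N)=T(x,y+2\pi N)$. For real $N\ge0$, Cauchy's theorem gives
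$$u(N)=\frac1i\int_0^se^{-2\pi N\tau}\rho(\tau)\,d\tau+\frac1i\int_s^{s+i\infty}e^{-2\pi N\tau}\rho(\tau)\,d\tau. \tag{B.5}$$
The first term is entire in $N$ and bounded by $Ce^{Cs^2}$ on $\operatorname{Re}N\ge0$. The second is $O(e^{Cs^2-2\pi sN})$. We take the first term as $u_s$.

(c) Let $\Pi$ denote the mean over $\mathbb T$. Then
$$\mathcal L_0(\tau)-\mathcal L_1(\tau)=2i\sin(\pi\alpha)\,\tau^\nu g\Pi,\qquad\mathcal L_0(0)=\mathcal L_1(0)=\mathcal L.$$
By Duhamel's formula, as $\tau\downarrow0$,
$$\frac{\rho(\tau)}{i\tau^\nu}\to\frac{\sin\pi\alpha}{\pi}\int_0^1(e^{(1-t)\mathcal L}g)(x)\,(e^{t\mathcal L^*}1)(y)\,dt,$$
uniformly for bounded $y-x$. The first factor in the integral is at least $\min g$, and it equals $g$ if $g$ is constant. The second is continuous, nonnegative and equal to $1$ at $t=0$. The limit is therefore positive. Taking $s=1$ in (B.5) and using (a) proves (c), with $K$ equal to this limit times $\Gamma(1+\nu)(2\pi)^{-1-\nu}$. ∎

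*Proof of Lemma 2.1.* Continuity follows from (B.4). Apply Lemma B.2(c) at time $1/2$ to the model and to its reflection. It shows that $p_{1/2}(x,u)\,p_{1/2}(u,y)>0$ for large $u$, so the Chapman–Kolmogorov equation gives $p(x,y)>0$.

For analyticity we use the parameter trick of [2]. Put $\xi_t=(1-t)\xi'+t\xi$. If $\partial_tu=\mathcal L_0(ik)u$, then $u(t,x+\xi_t)$ solves the same equation with the coefficients translated by $\xi_t$ and an additional drift $\xi-\xi'$. The time-one kernel of this equation is the original kernel evaluated at $(x+\xi,y+\xi')$.

For analytic coefficients, the new operator is holomorphic in small complex $(\xi,\xi')$ and satisfies (B.2), uniformly in $t$ and $k$. The argument of Lemma B.1, applied to its evolution operators, shows that the kernel is holomorphic in $(\xi,\xi')$ with uniform bounds. Integration in $k$ completes the proof. ∎

## Appendix C. Asymptotics of the One-Sided Kernel

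Let $\epsilon=\min(1,2-\nu)$. We will use the inequalities
$$-\epsilon<\nu-1,\qquad1-2\epsilon<\nu-1. \tag{C.1}$$
Fix $0<\eta\le\epsilon/10$ and a large $\kappa_0$. Set
$$\mathcal D=\{\kappa\in\mathbb C:|\kappa|>\kappa_0,\ \operatorname{Re}\kappa>|\kappa|^{1-\eta}\},\qquad\lambda=|\kappa|/\operatorname{Re}\kappa,$$
so that $\lambda\le|\kappa|^\eta$ on $\mathcal D$. A *proper sector* is a set $|\arg\kappa|\le\theta_0<\pi/2$; on it $\lambda$ is bounded. Define also
$$d(x,y)=\int_x^ya^{-1/2},\qquad\ell=d(0,2\pi),\qquad h=g\,a^{-(1+\nu)/2}.$$

The one-sided derivative has the representation
$$\partial^\nu u(x)=\frac1{\Gamma(2-\nu)}\int_0^\infty t^{1-\nu}u''(x-t)\,dt. \tag{C.2}$$
It is *causal*: if $u\in H^1(\mathbb R)$ vanishes on $(-\infty,y)$, then so does $\partial^\nu u$. We also use (C.2) for $C^2$ functions that decay exponentially at $-\infty$ together with their derivatives.

**Lemma C.1.** *For $\kappa\in\mathcal D$ there is $m_\kappa\in C^1(\mathbb T)$, holomorphic in $\kappa$, such that*
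$$m_\kappa=\kappa a^{-1/2}+O(|\kappa|^{1-7\eta}),\qquad\operatorname{Re}m_\kappa>0,$$
*and $\Phi_\kappa(x)=\exp\int_0^xm_\kappa$ solves $\mathcal L^+\Phi_\kappa=\kappa^2\Phi_\kappa$. For a constant model, $m_\kappa$ is constant in $x$. In every proper sector,*
$$m_\kappa=\kappa a^{-1/2}+\frac{a'}{4a}-\frac b{2a}+\frac\omega2\kappa^{\nu-1}h+O(|\kappa|^{1-2\epsilon}). \tag{C.3}$$
*If two models differ only in their drifts, then in every proper sector*
$$m_\kappa-\tilde m_\kappa=\frac{\tilde b-b}{2a}+O(|\kappa|^{-\epsilon}). \tag{C.4}$$

*Proof.* Write $m=\kappa a^{-1/2}+\varphi$. By (C.2), the eigenvalue equation is $\mathcal A\varphi=\mathcal F(\varphi)$, where $\mathcal A=\partial+2\kappa a^{-1/2}$ and
$$\mathcal F(\varphi)=-\kappa(a^{-1/2})'-\varphi^2-\frac bam+\frac{\omega g}a\,\mathcal N[m],$$
$$\mathcal N[m](x)=\frac1{\Gamma(2-\nu)}\int_0^\infty t^{1-\nu}(m'+m^2)(x-t)\,e^{-\int_{x-t}^xm}\,dt.$$
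Use the norm $\|\varphi\|=\|\varphi\|_\infty+|\kappa|^{-1}\|\varphi'\|_\infty$. The formula
$$\mathcal A^{-1}v(x)=\int_{-\infty}^xe^{-2\kappa d(t,x)}v(t)\,dt$$
gives $\|\mathcal A^{-1}v\|\le C\lambda|\kappa|^{-1}\|v\|_\infty$.

On the ball $\|\varphi\|\le|\kappa|^{1-\epsilon/2}$ we have $\operatorname{Re}m\ge c\operatorname{Re}\kappa$ and $|m'+m^2|\le C|\kappa|^2$. Thus $\mathcal N$ is bounded there by $C\lambda^2|\kappa|^\nu$ and has Lipschitz constant at most $C\lambda^3|\kappa|^{\nu-1}$. Consequently
$$\|\mathcal F(0)\|_\infty\le C\lambda^2|\kappa|^{2-\epsilon},$$
$$\|\mathcal F(\varphi_1)-\mathcal F(\varphi_2)\|_\infty\le C\big(\|\varphi_1\|+\|\varphi_2\|+\lambda^3|\kappa|^{1-\epsilon}\big)\|\varphi_1-\varphi_2\|. \tag{C.5}$$
For large $\kappa_0$, the map $\mathcal A^{-1}\mathcal F$ is a contraction of the ball. Its fixed point satisfies $\|\varphi\|\le C\lambda^3|\kappa|^{1-\epsilon}\le C|\kappa|^{1-7\eta}$. The iterates starting from $0$ are holomorphic in $\kappa$, and they are constant in $x$ for a constant model. The fixed point inherits both properties.

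In a proper sector, freezing $a$ at $x$ in the integral gives
$$\mathcal N[\kappa a^{-1/2}]=\kappa^\nu a^{-\nu/2}+O(|\kappa|^{\nu-1}).$$
Let $\varphi_*$ be the sum of the three middle terms in (C.3). Then $\mathcal A\varphi_*=\mathcal F(0)+O(|\kappa|^{1-\epsilon})$. By (C.5), $\mathcal F(\varphi)-\mathcal F(0)=O(|\kappa|^{2-2\epsilon})$. Applying $\mathcal A^{-1}$ proves (C.3).

If only the drifts differ, subtracting the two equations gives
$$\mathcal A(\varphi-\tilde\varphi)=\kappa(\tilde b-b)a^{-3/2}+O\big(|\kappa|^{1-\epsilon}(1+\|\varphi-\tilde\varphi\|)\big).$$
It follows that $\|\varphi-\tilde\varphi\|=O(1)$. The main term on the right is $\mathcal A\big[(\tilde b-b)/2a\big]+O(1)$, which proves (C.4). ∎

Let $\mathcal W=\{|t|/2+it:t\in\mathbb R\}$, oriented upward.

**Lemma C.2.** *There is a function $B_\kappa(y)=a(y)^{-1/2}+O(\lambda^2|\kappa|^{-\epsilon})$, periodic in $y$ and holomorphic in $\kappa\in\mathcal D$, such that for $y\ge x$ and large real $\kappa_1$,*
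$$p^+(x,y)=\frac1{2\pi i}\int_{\kappa_1+\mathcal W}\exp\Big(\kappa^2-\int_x^ym_\kappa\Big)B_\kappa(y)\,d\kappa. \tag{C.6}$$

*Proof.* Equip $H^1(\mathbb R)$ with the norm $\|u\|_\kappa^2=\|u'\|_2^2+|\kappa|^2\|u\|_2^2$, and consider the form
$$\mathcal E(u,v)=\langle(\kappa^2-\mathcal L^+)u,\,a^{-1/2}v\rangle.$$
Replacing $\mathcal L^+$ by $(\sqrt a\,\partial)^2$ gives
$$\mathcal E_0(u,v)=\int\big(\kappa^2a^{-1/2}u\bar v+a^{1/2}u'\bar v'\big),\qquad\operatorname{Re}\Big(\frac{\bar\kappa}{|\kappa|}\mathcal E_0(u,u)\Big)\ge\frac c\lambda\|u\|_\kappa^2.$$
Since $\|u\|_{H^{\nu/2}}\le C|\kappa|^{\nu/2-1}\|u\|_\kappa$, we have
$$|(\mathcal E-\mathcal E_0)(u,v)|\le C|\kappa|^{-\epsilon}\|u\|_\kappa\|v\|_\kappa.$$
So $\mathcal E$ satisfies the same coercivity bound on $\mathcal D$, with a smaller $c$.

Point evaluation has norm at most $|\kappa|^{-1/2}$. By the Lax–Milgram theorem, $(\kappa^2-\mathcal L^+)^{-1}$ has a continuous kernel $G_\kappa$, holomorphic in $\kappa$. Comparison with the explicit kernel for $\mathcal E_0$ gives
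$$G_\kappa(x,y)=\frac{e^{-\kappa|d(x,y)|}}{2\kappa\sqrt{a(y)}}+O(\lambda^2|\kappa|^{-1-\epsilon}).$$
Put $B_\kappa(y)=2\kappa G_\kappa(y,y)$.

Let $u=G_\kappa(\cdot,y)-G_\kappa(y,y)\Phi_\kappa/\Phi_\kappa(y)$ on $(-\infty,y]$, and let $u=0$ elsewhere. Then $u\in H_0^1(-\infty,y)$. By causality, $(\kappa^2-\mathcal L^+)u=0$ on $(-\infty,y)$. Hence $\mathcal E(u,u)=0$, so $u=0$. That is,
$$G_\kappa(x,y)=G_\kappa(y,y)\,e^{-\int_x^ym_\kappa}\qquad(x\le y).$$
On $\kappa_1+\mathcal W$ and to its right, the resolvent has $L^2$ norm $O(|\kappa|^{-2})$. Formula (C.6) is now the Dunford integral for $e^{\mathcal L^+}$ along the curve $\{\kappa^2:\kappa\in\kappa_1+\mathcal W\}$. ∎

**Lemma C.3.** *Define $\Omega$ with $\theta=1-\eta/2$ and $\zeta_0$ sufficiently large. There are numbers $A(N)\ne0$ and, for all $y\ge x$, bounded holomorphic functions $U(x,y,\cdot)$ on $\Omega$ such that*
$$p^+(x,y+2\pi N)=A(N)\,U(x,y,N)\qquad(N\in\Omega\cap\mathbb Z).$$
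*As $N\to+\infty$, uniformly for $0\le y-x\le4\pi$,*
$$U(x,y,N)=\frac{1+O(N^{-\epsilon})}{\sqrt{4\pi a(y)}}\exp\Big(-\int_x^y\mathfrak m_N-\frac{d(x,y)^2}4\Big). \tag{C.7}$$
*The periodic functions $\mathfrak m_N$ have the following uniform limits.*

*(a) $N^{-1}\mathfrak m_N\to\frac\ell2a^{-1/2}$.*

*(b) $N^{1-\nu}\operatorname{Im}\mathfrak m_N\to H$, where*
$$H=\frac{\sin\pi\alpha}2\Big(\frac\ell2\Big)^{\nu-1}\Big(h+\frac{\nu-1}\ell\,a^{-1/2}\int_{\mathbb T}h\Big).$$

*(c) If two models differ only in their drifts, then $\mathfrak m_N-\tilde{\mathfrak m}_N\to(\tilde b-b)/2a$.*

*For a constant model, $\mathfrak m_N$ is constant in $x$.*

*Proof.* Let $M(\kappa)=\int_{\mathbb T}m_\kappa$. For $N\in\Omega$, consider the convex set
$$\mathcal D_N=\{\ell N/2+u+u':\ |\operatorname{Im}u|\le2\operatorname{Re}u,\ |u'|\le|N|^{1-\eta}\}.$$
For large $\zeta_0$, its points satisfy $|\kappa|\ge c|N|$ and $\operatorname{Re}\kappa\ge c|\kappa|^{1-\eta/2}$. The disc of radius $|\kappa|^{1-\eta}$ about such a point lies in $\mathcal D$. Cauchy's estimates give
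$$M'=\ell+O(|N|^{-6\eta}),\qquad NM''=O(|N|^{-5\eta})\qquad\text{on }\mathcal D_N.$$
Hence $\kappa\mapsto NM'(\kappa)/2$ is a contraction of the disc $|\kappa-\ell N/2|\le|N|^{1-\eta}$. Its fixed point $\kappa_N$ is holomorphic in $N$ and is a critical point of $S_N(\kappa)=\kappa^2-NM(\kappa)$.

Set $\mathfrak m_N=m_{\kappa_N}$, $A(N)=e^{S_N(\kappa_N)}$, and
$$U(x,y,N)=\frac1{2\pi i}\int_{\mathcal W}e^{S_N(\kappa_N+u)-S_N(\kappa_N)}\,e^{-\int_x^ym_{\kappa_N+u}}\,B_{\kappa_N+u}(y)\,du.$$
The first exponent equals $u^2(1+O(|N|^{-5\eta}))$, and $\operatorname{Re}u^2=-\frac35|u|^2$ on $\mathcal W$. The other two factors are bounded because $y\ge x$. So $U$ is bounded and holomorphic on $\Omega$. For integer $N$, moving the contour in (C.6) to $\kappa_N+\mathcal W$ gives $p^+(x,y+2\pi N)=A(N)U(x,y,N)$.

For real $N$, the sets $\mathcal D_N$ lie in a fixed proper sector. In a slightly larger one, $m_\kappa-\kappa a^{-1/2}=O(|\kappa|^{1-\epsilon})$. Cauchy's estimates on discs of radius $c|\kappa|$ give
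$$NM''=O(N^{-\epsilon}),\qquad m_{\kappa_N+u}=\mathfrak m_N+u\big(a^{-1/2}+O(N^{-\epsilon})\big).$$
Also $B_{\kappa_N+u}=a^{-1/2}+O(N^{-\epsilon})$. Formula (C.7) follows from the Gaussian bound on the integrand and the identity
$$\frac1{2\pi i}\int_{\mathcal W}e^{u^2-ud}\,du=\frac{e^{-d^2/4}}{\sqrt{4\pi}}.$$

Integrate (C.3) over $\mathbb T$ and differentiate in $\kappa$, using Cauchy's estimate for the error. Inserting the result in $2\kappa_N=NM'(\kappa_N)$ and using (C.1), we get
$$\kappa_N=\frac{\ell N}2+\frac{\omega(\nu-1)}{2\ell}\Big(\frac{\ell N}2\Big)^{\nu-1}\int_{\mathbb T}h+o(N^{\nu-1}).$$
Substitution in (C.3) proves (a) and (b).

In case (c), (C.4) gives $M'-\tilde M'=O(|\kappa|^{-1-\epsilon})$. The two fixed-point equations then give $\kappa_N-\tilde\kappa_N=O(N^{-\epsilon})$, and (c) follows from (C.4). ∎

## Appendix D. Proof of Theorem 3.1

Statement 2 clearly implies statement 1. Assume statement 1 and suppose, by symmetry, that $\vartheta$ is nonconstant. We show that $\tilde\vartheta=\vartheta$.

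The ratio $J=\tilde p/p$ satisfies $J(x;z)J(x';z')=J(x;z')J(x';z)$ for almost all $x,x'\in\mathcal X$ and $z,z'\in\mathcal Z$. Under (C1), continuity and periodicity extend this identity to all $x,x'$ and all $z,z'$ in a half-line. Under (C2) it holds everywhere, because a real analytic function that vanishes on a set of positive measure is zero. After a reflection if necessary, we therefore have
$$\tilde p(x;z)=\mu_0(x)\,w_0(z)\,p(x;z)\qquad(x\in\mathbb R,\ z\ge z_0), \tag{D.1}$$
with continuous positive functions $\mu_0,w_0$.

Use the same $\eta$ and $\Omega$ for both models, and let $N_1$ be the least integer in $\Omega$.

**Step 1: the factorization passes to $T$.** Fix $x,x'$ and $z\ge0$, and put $z_N=z+2\pi N$. By Lemma B.2(b), the sequence
$$\mu_0(x')\,\tilde T(x;z_N)\,T(x';z_N)-\mu_0(x)\,\tilde T(x';z_N)\,T(x;z_N)$$
belongs to $\mathcal Q$. With $p,\tilde p$ in place of $T,\tilde T$, it would vanish for large $N$ by (D.1). It is therefore $O(e^{-cN^2})$ by Lemma B.2(a). By Lemma A.2, it vanishes for all $N\ge N_1$.

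By Lemma B.2(a) and (c), there is $z_*\ge\max(z_0,2\pi N_1)$ such that $T$ and $\tilde T$ do not vanish for $z\ge z_*$. For such $z$, we have just shown that $\tilde T/(\mu_0T)$ does not depend on $x$. Set $q=p^+/T$, so that $1+q=p/T$. Then
$$1+\tilde q(x;z)=v(z)\big(1+q(x;z)\big)\qquad(z\ge z_*) \tag{D.2}$$
for some nonvanishing function $v$. Since $q$ and $\tilde q$ have Gaussian decay, $v(z)=1+O(e^{-cz^2})$.

**Step 2: $v$ is constant on the set**
$$Z_*=\{z\ge z_*:\ q(\cdot\,;z)\text{ is nonconstant}\}.$$
Let $z,z'\in Z_*$. Choose $x_1,x_2$ with $q(x_1;z)\ne q(x_2;z)$, and now put $z_N=z+2\pi(N-N_1)$. For $N\ge N_1$, define
$$P_N=T(x_1;z_N)\,T(x_2;z_N),\qquad Y_N=\frac{P_N}{A(N)}\big(q(x_1;z_N)-q(x_2;z_N)\big).$$
Expanding the second expression gives
$$Y_N=\frac{p^+(x_1;z_N)}{A(N)}\,T(x_2;z_N)-\frac{p^+(x_2;z_N)}{A(N)}\,T(x_1;z_N).$$
Both $P$ and $Y$ therefore belong to $\mathcal Q$, by Lemmas B.2(b) and C.3.

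Define $P',Y'$ in the same way from $z'$ and two points at which $q(\cdot\,;z')$ differs. Define $\tilde P,\tilde Y,\tilde P',\tilde Y'$ from the second model, with the same points. By (D.2),
$$\tilde A\,\tilde Y\,P=v(z_N)\,A\,Y\,\tilde P,\qquad\tilde A\,\tilde Y'P'=v(z_N')\,A\,Y'\tilde P'.$$
Eliminating $\tilde A/A$ gives
$$\tilde Y\,Y'P\tilde P'-Y\,\tilde Y'\tilde PP'=\Big(1-\frac{v(z'_N)}{v(z_N)}\Big)\tilde Y\,Y'P\tilde P'.$$
The left side belongs to $\mathcal Q$, and the right side is $O(e^{-cN^2})$. Both vanish by Lemma A.2. At $N=N_1$ the product $\tilde YY'P\tilde P'$ is nonzero, so $v(z)=v(z')$.

**Step 3: there is an open interval $I\subset(0,2\pi)$ such that $I+2\pi N\subset Z_*$ for all large $N$.** Let $0\le z\le2\pi$ and $y=x+z$. By (C.7) and Lemma B.2, the function $q(x;z+2\pi N)$ has a continuous logarithm of the form
$$c_N-\int_x^y\mathfrak m_N-\frac{d(x,y)^2}4-\frac12\log a(y)-\log K(x,y)+e_N(x,z). \tag{D.3}$$
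Here $c_N$ is a complex constant and $e_N\to0$ uniformly. Since $p$ is real, $\operatorname{Im}e_N=O(N^{-\epsilon})=o(N^{\nu-1})$. It suffices to show that (D.3) is nonconstant in $x$. Subtract $c_N$ and consider three cases.

- If $a$ is nonconstant, divide by $N$. The limit is $-\frac\ell2\int_x^ya^{-1/2}$.
- If $a$ is constant and $g$ is not, multiply the imaginary part by $N^{1-\nu}$. The limit is $-\int_x^yH$, and $H$ is nonconstant.
- If $a$ and $g$ are constant, then $b$ is not, and $K=K(y)$. Compare with the model of zero drift using Lemma C.3(c). After subtracting a function of $(N,z)$, the limit is $\int_x^yb/2a-\log K(y)$.

In each case the convergence is uniform, and the limit has the form $\int_{y-z}^y\phi-k(y)$ with $\phi$ continuous and nonconstant. If this were independent of $y$ for every $z\in(0,2\pi)$, differentiation in $z$ would show that $\phi$ is constant. So for some $z$ the limit takes different values at two points $x$. Continuity and uniform convergence give the interval $I$.

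**Step 4: recovery of the model.** The set $Z_*$ is unbounded and $v(z)\to1$, so Step 2 gives $v=1$ on $Z_*$. Hence $\tilde q=q$ there. Since $p^+/p=q/(1+q)$, we obtain
$$\frac{\tilde p^+(x;z)}{p^+(x;z)}=\frac{\tilde p(x;z)}{p(x;z)}=\mu_0(x)\,w_0(z)\qquad(x\in\mathbb R,\ z\in I+2\pi N)$$
for all large $N$. Insert (C.7) and take logarithms that are continuous on $I$. For $z<z'$ in $I$ and every $x$,
$$\int_{x+z}^{x+z'}(\mathfrak m_N-\tilde{\mathfrak m}_N)+E(x,z,z')+O(N^{-\epsilon}+N^{-\tilde\epsilon})=\log\frac{w_0(z'+2\pi N)}{w_0(z+2\pi N)}. \tag{D.4}$$
The term $E$ is real, does not depend on $N$, and vanishes if $a=\tilde a$. The right side is real and independent of $x$. By (D.1) and Lemma B.2(c), it converges as $N\to\infty$.

The real part of (D.4) also holds for $z\in I$ and $z'=z+2\pi$. In that case the right side tends to $0$, because $K$ and $\tilde K$ are periodic.

*The Brownian coefficient.* Divide (D.4) by $N$ and let $N\to\infty$. Since $x$ is arbitrary and $z'-z$ can be arbitrarily small, Lemma C.3(a) gives $\ell a^{-1/2}=\tilde\ell\tilde a^{-1/2}$. Integrating over $\mathbb T$ gives $\ell=\tilde\ell$, and hence $a=\tilde a$.

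*The exponent and the jump coefficient.* Multiply the imaginary part of (D.4) by $N^{1-\max(\nu,\tilde\nu)}$. The error tends to zero by (C.1). If $\nu\ne\tilde\nu$, Lemma C.3(b) forces one of $H,\tilde H$ to vanish identically. This is impossible, since
$$\int_{\mathbb T}H=\frac{\nu\sin\pi\alpha}2\Big(\frac\ell2\Big)^{\nu-1}\int_{\mathbb T}h>0.$$
So $\nu=\tilde\nu$ and $H=\tilde H$. The same formula gives $\int_{\mathbb T}h=\int_{\mathbb T}\tilde h$. It follows that $h=\tilde h$, and hence $g=\tilde g$.

*The drift.* The models now differ at most in their drifts. By Lemma C.3(c) and (D.4), the integral
$$\int_{x+z}^{x+z'}\frac{\tilde b-b}{2a}$$
is independent of $x$ for all $z,z'\in I$. Thus $(\tilde b-b)/a$ is constant. The case $z'=z+2\pi$ shows that its integral over a period is zero. Therefore $b=\tilde b$, and $\vartheta=\tilde\vartheta$. ∎

## Appendix E. Proof of Theorem 3.3

Let $\xi^*$ be obtained from $\xi$ by exchanging $z$ and $z'$, and let $f_2(\xi)=f(x,z)f(x',z')$. By (2.1),
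$$f_2(\xi)=R_\vartheta(\xi)\big(f_2(\xi)+f_2(\xi^*)\big),\qquad R_{\vartheta'}(\xi^*)=1-R_{\vartheta'}(\xi).$$
Symmetrizing under $\xi\mapsto\xi^*$ gives $\mathbb E\log R_\vartheta\ge-\log2$ and
$$\Psi(\vartheta'):=\mathbb E\log\frac{R_\vartheta}{R_{\vartheta'}}=\mathbb E\,\mathrm{kl}(R_\vartheta,R_{\vartheta'})\ge0,$$
where $\mathrm{kl}$ is the relative entropy of Bernoulli laws.

If $\Psi(\vartheta')=0$, then $R_{\vartheta'}=R_\vartheta$ almost everywhere on $(\mathcal X\times\mathcal Z)^2$. Fixing a suitable $(x',z')$ by Fubini's theorem shows that $p_{\vartheta'}/p_\vartheta$ factorizes on $\mathcal X\times\mathcal Z$. Theorem 3.1 then gives $\vartheta'=\vartheta$.

By (B.3), (B.4) and Lemma 2.1, the criterion $\log R_{\vartheta'}(\xi)$ is continuous in $\vartheta'$ for every $\xi$, and it is bounded above by $0$. For such a criterion on a compact metric space with a unique population maximizer, Wald's theorem [18, Theorem 5.14] gives $\hat\vartheta_n\to\vartheta$ in probability.

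The function $V$ is smooth by elliptic regularity. If $\widehat{\mathcal L}$ is the estimated generator, then $(\beta-\widehat{\mathcal L})(\widehat V_n-V)=(\widehat{\mathcal L}-\mathcal L)V$. The maximum principle gives
$$\|\widehat V_n-V\|_\infty\le C\big(|\hat\alpha-\alpha|+\|\hat b-b\|_\infty+\|\widehat D_{\rm o}-D_{\rm o}\|_\infty+\|\widehat D_{\rm f}-D_{\rm f}\|_\infty\big). \tag{E.1}$$
This proves the first assertion.

For the second, the models with trigonometric coefficients of at most a given degree form an open subset of a Euclidean space. Estimate (B.2) persists under small complex changes of $\alpha$ and of the Fourier coefficients. By the last paragraph of the proof of Lemma B.1, $p_{\vartheta'}$ is holomorphic in these parameters near each real point.

The states modulo $2\pi$ and the retained increments range over a compact set, on which $p_{\vartheta'}$ is bounded away from zero. Hence $\log R_{\vartheta'}(\xi)$ is holomorphic and bounded in a complex neighborhood of each real parameter, uniformly in $\xi$. It follows that $\Psi$ is real analytic. By Theorem 3.1 under (C2), its only zero is $\vartheta$. The Łojasiewicz inequality [6, Theorem 6.4] therefore gives constants $c,k>0$ such that
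$$\Psi(\vartheta')\ge c\,|\vartheta'-\vartheta|^k\qquad(\vartheta'\in\mathcal K).$$

The functions $\log R_{\vartheta'}$, $\vartheta'\in\mathcal K$, are bounded and uniformly Lipschitz in a finite-dimensional parameter. The empirical criterion in (3.1) thus differs from its mean by $O_{\mathbb P}(n^{-1/2})$, uniformly on $\mathcal K$ [18, Example 19.7]. Hence $\Psi(\hat\vartheta_n)=O_{\mathbb P}(n^{-1/2})$. Together with (E.1), this proves the rate with $\gamma=1/(2k)$. ∎
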